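# Network Adaptive Compression without a Global View: The Price of Local Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NAC-FL policy of Hegde, de Veciana and Mokhtari reduces the wall clock time of Federated Learning (FL) by observing the congestion of all $m$ clients and choosing their compression levels jointly. We determine how much of this coordination can be removed. Suppose each client sees only its own congestion. For independent clients, the worst-case slowdown is $\Theta(1)$, $\Theta(\log m/\log\log m)$ or $\Theta((\log m/\log\log m)^2)$, according to whether both, one or neither of the two norms in the model is symmetric. For correlated clients and the Euclidean error norm, it is $\Theta(\sqrt m/\log m)$ when a round waits for its slowest client, and $\Theta(\sqrt m/\log^2 m)$ under time division. When a round waits for its slowest client, a broadcast of one of $K\ge2$ symbols per round makes the slowdown $m^{1/(2K-2)}$, up to logarithmic factors. Hence $(1+o(1))\log_2\log m$ broadcast bits are necessary and sufficient for a constant slowdown.

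## I. Introduction

Lossy compression shortens the rounds of an FL algorithm but increases their number. Hegde, de Veciana and Mokhtari [1] modeled this tradeoff under random congestion. They showed that the expected wall clock time is asymptotically the product of two averages: a norm of the clients' compression penalties, and the round duration. Under a quasiconvexity assumption, their NAC-FL policy learns to minimize this product.

NAC-FL is centralized. In every round the server measures all links, solves a joint optimization problem, and assigns a parameter to each client. This coordination has a purpose. A congested client should compress heavily if it is the only straggler. If the round will be slow anyway, the same compression adds noise and saves nothing. A client that sees only its own link may be unable to tell these cases apart.

This leads to our question: *how close to the centralized wall clock time can clients come with their own congestion and little or no instruction from the server?*

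**Contributions.** We give policies and matching lower bounds. Let $\Lambda=\ln m/\ln\ln m$, and suppose the server may broadcast one of $K$ symbols per round, so that $K=1$ means no instruction.

| Client states | Error norm and round duration | Symbols | Worst-case slowdown |
|---|---|---|---|
| Independent | two symmetric norms | any $K$ | $\Theta(1)$ |
| Independent | one symmetric, one monotone | $1\le K\le 2^{\sqrt m}$ | $\Theta(\Lambda)$ |
| Independent | two monotone norms | $1\le K\le 2^{\sqrt m}$ | $\Theta(\Lambda^2)$ |
| Arbitrary | $\ell_2$ and maximum delay | $K=1$ | $\Theta(\sqrt m/\ln m)$ |
| Arbitrary | $\ell_2$ and total delay | $K=1$ | $\Theta(\sqrt m/\ln^2m)$ |
| Arbitrary | $\ell_2$ and maximum delay | $K\ge2$ | $m^{1/(2K-2)}$, within $O(\ln^6m)$ |

The lower bounds hold even if the clients know the congestion distribution, share randomness, and learn the entire network state one round late. The upper bound for independent clients rests on a comparison inequality for arbitrary monotone norms (Proposition 1), which may be useful elsewhere.

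### A. Related Work

The closest work is [1], whose model we adopt. Other adaptive schemes fit compression to a per-round error budget [2] or deadline [3]. We know of no earlier bounds on the wall clock time lost by choosing compression locally.

The value of information in distributed decisions is an old subject [4]. Qin and Berry [5] showed that random access based on each user's own channel retains a constant fraction of centralized throughput. Neely [6] characterized optimal scheduling when each user sees only its own random event, and gave a two-user example with a gap to the centralized optimum. Our local information structure is his, and Lemma 1(ii) adapts his reduction to mixtures of pure strategies. Our concern is the growth of the gap with $m$.

Several of our tools have precedents.

- For symmetric norms we use a theorem of Ibrahimpur and Swamy [7].
- Lemma B.2 is a statement of reverse hypercontractive type. The inequalities of Mossel, Oleszkiewicz and Sen [8] give a bound of the form $e^{-c/\delta}$ there, which would yield $O(\ln m)$ in Proposition 1. The sharp order needs an extra factor $\ln(1/\delta)$ in the exponent.
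- The overload in Theorem 2 is the familiar balls-into-bins effect [9].
- The price policy selects a minimizer of the $K$-functional of interpolation theory [10].
- Broadcasting a residue is binning against side information, whose connection with graph coloring is due to Witsenhausen [11]. Our correlated network resembles Orlitsky's league problem [12], and Lemma E.1 is a discrete form of a known fact about coloring the line [13].

### B. Paper Organization

Section II describes the model, and Section III presents the policies and results. Section IV constructs the networks used in the lower bounds. Section V discusses implementation, and Section VI concludes. Proofs are in the appendices.

**Notation.** Vectors are bold, $[k]=\{1,\dots,k\}$, and $x_+=\max(x,0)$. A norm is *monotone* if $\|\mathbf x\|\le\|\mathbf y\|$ whenever $|x_j|\le|y_j|$ for all $j$. It is *symmetric* if it is also invariant under permutations of the coordinates. We assume $m\ge16$.

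## II. Model Setup

In round $n$ the network is in state $\mathbf C^n=(C^n_1,\dots,C^n_m)$, where $C_j^n$ describes the link of client $j$. The client uses a compression parameter $q_j\in[0,q_{\max}]$, incurring a penalty $h(q_j)$ and a delay $t_j(q_j,c_j)$. We collect these in vectors $\mathbf h(\mathbf q)$ and $\mathbf t(\mathbf q,\mathbf c)$.

Two monotone norms aggregate them. The *error norm* $\|\mathbf h\|_A$ governs the number of rounds. For the FedCOM algorithm [14], the choice in [1] is $\ell_2$ with $h(q)=\sqrt{1+q}$. The *round duration* is $\|\mathbf t\|_B$. The two durations discussed in [1] are $\ell_\infty$, for parallel links, and $\ell_1$, for time division. If clients share time within cells that operate in parallel, the duration is the nonsymmetric norm
$$\|\mathbf t\|_{\rm cell}=\max_{\text{cells }G}\ \sum_{j\in G}|t_j|.$$

A *policy* $\boldsymbol\pi$ maps network states to compression vectors. It is a *$K$-symbol policy* if
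$$\pi_j(\mathbf c)=\sigma_j\big(c_j,M(\mathbf c)\big)\quad\text{for all }j,$$
where the broadcast $M$ takes at most $K$ values. A $1$-symbol policy is called *local*.

## III. Compression with Local Congestion Information

Our first assumption is the stopping rule of [1, Assumption 1]. As in the FedCOM example, the target accuracy enters through a scale factor $N$, which grows as the tolerance shrinks.

**Assumption 1.** The function $h$ is positive, continuous and strictly increasing. Training stops at the first round $r$ for which
$$r>\frac Nr\sum_{n=1}^r\|\mathbf h(\mathbf q^n)\|_A .$$

**Assumption 2.** Each delay $t_j(q,c_j)$ is positive, continuous and nonincreasing in $q$.

**Assumption 3.** The process $(\mathbf C^n)_n$ is a stationary, irreducible, aperiodic Markov chain with finitely many states.

We write $\mathbf C$ for a state drawn from the stationary law. A *system* is any instance satisfying these assumptions.

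### A. Expected Wall Clock Time

Let $T_N$ be the total duration of the rounds up to stopping. For a policy $\boldsymbol\pi$, define
$$R(\boldsymbol\pi)=\mathbb E\|\mathbf h(\boldsymbol\pi(\mathbf C))\|_A,\qquad D(\boldsymbol\pi)=\mathbb E\|\mathbf t(\boldsymbol\pi(\mathbf C),\mathbf C)\|_B,\qquad W(\boldsymbol\pi)=R(\boldsymbol\pi)D(\boldsymbol\pi).$$
Let $W^*$ be the minimum of $W$ over all policies. This is the optimum targeted by NAC-FL. Let $W_K$ be the infimum over $K$-symbol policies.

**Lemma 1.**

(i) *Under any fixed policy, $\mathbb E[T_N]/N\to W(\boldsymbol\pi)$ as $N\to\infty$.*

(ii) *Suppose the states are i.i.d. across rounds. In each round, let a scheme select a $K$-symbol policy as a function of $N$, all earlier network states, and an independent random seed. Then $\liminf_N\mathbb E[T_N]/N\ge W_K$.*

Part (i) is essentially [1, Lemma 2]. Both parts are proved in Appendix A. We call $W_K/W^*$ the *slowdown*. All our lower bound networks are i.i.d. across rounds, so part (ii) applies to them.

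### B. Local Policies: Informal Description

The *median policy* imitates a centralized policy. Each client considers the parameters that the server might assign to it, given its own link, and uses their median. Its penalty is then at most the centralized one at least half the time, and so is its delay. These favorable events can depend on one another in complicated ways, even when the links are independent. The main step is to show that they still control the whole norm.

With correlated links, we instead use a *price policy*. Each client minimizes its penalty plus $\lambda$ times its delay. Comparing the two norms directly loses $\sqrt m$ in the setting of [1]. However, a client's excess cost is summable over a geometric sequence of prices, and choosing the best price saves exactly the right logarithmic factor.

If a short broadcast is available, the server announces a deadline. A client's own link leaves only a limited range of deadlines that matter to it. It therefore suffices to send the rounded logarithm of the deadline modulo $K$.

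### C. Local Policies: Formal Description

The median policy $\boldsymbol\sigma$ of a policy $\boldsymbol\pi$ sets $\sigma_j(c_j)$ to any median of $\pi_j(\mathbf C)$ given $C_j=c_j$. Its analysis uses the following inequality.

**Proposition 1.** *Let $C_1,\dots,C_m$ be independent and finitely valued, and let $Y_j\ge0$ be a function of $C_j$. Let $E_j$ be any events determined by $\mathbf C$ with $P(E_j\mid C_j)\ge1/2$, and put $Z_j=Y_j\mathbb 1_{E_j}$. Then, for every monotone norm,*
$$\mathbb E\|\mathbf Y\|\le\kappa\,\mathbb E\|\mathbf Z\|,\qquad \kappa=128\Lambda+2 .$$
*For a symmetric norm, $\kappa$ can be taken to be an absolute constant.*

**Theorem 1.** *Suppose the coordinates of $\mathbf C$ are independent. Let $\kappa_A,\kappa_B$ be the constants of Proposition 1 for the two norms. The median policy of any $\boldsymbol\pi$ satisfies*
$$R(\boldsymbol\sigma)\le\kappa_AR(\boldsymbol\pi),\qquad D(\boldsymbol\sigma)\le\kappa_BD(\boldsymbol\pi).$$
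*Hence $W_1/W^*$ is $O(1)$ if both norms are symmetric, $O(\Lambda)$ if one is, and $O(\Lambda^2)$ in general.*

Both statements are proved in Appendix B. No policy improves these orders, even with a long broadcast.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $m$, there are systems with independent client states in which the following hold for every $K\le2^{\sqrt m}$:*

(a) *$W_K\ge c\Lambda W^*$, with the $\ell_2$ error norm and a cell duration;*

(b) *$W_K\ge c\Lambda^2W^*$, with two monotone norms.*

The proof is in Appendix C. We now allow arbitrary dependence between clients. The price policy with parameter $\lambda>0$ is
$$\sigma_j^\lambda(c_j)\in\arg\min_q\ \big\{h(q)+\lambda\, t_j(q,c_j)\big\}.$$

**Theorem 3.** *Fix distinct $p,s\in[1,\infty]$. Over systems with error norm $\ell_p$ and duration norm $\ell_s$,*
$$\sup\frac{W_1}{W^*}=\Theta\!\left(\frac{m^{|1/p-1/s|}}{(\ln m)^{2/\min(p,s)}}\right),$$
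*with constants depending only on $p$ and $s$. A price policy attains the upper bound.*

The proof is in Appendix D. Finally, take the norms $\ell_p$, with $p<\infty$, and $\ell_\infty$. Rescaling $h$ or the delays does not change the slowdown, so we may choose units in which a given policy has $R=D=1$.

> **Algorithm 1: Deadline broadcast**
>
> **Input:** a policy $\boldsymbol\pi$ with $R(\boldsymbol\pi)=D(\boldsymbol\pi)=1$, an integer $K\ge2$, and $\beta=m^{1/(p(K-1))}$.
>
> In each round, with network state $\mathbf c$:
> 1. The server computes $Z=\max\{\|\mathbf h(\boldsymbol\pi(\mathbf c))\|_p,\ \|\mathbf t(\boldsymbol\pi(\mathbf c),\mathbf c)\|_\infty\}$.
> 2. It broadcasts $I=\lceil\log_\beta Z\rceil$ modulo $K$.
> 3. Client $j$ finds the least integer $i$ in that residue class for which some $q$ has both $h(q)\le\beta^i$ and $t_j(q,c_j)\le\beta^i$.
> 4. The client uses the least $q$ with $t_j(q,c_j)\le\beta^i$.

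**Theorem 4.** *There is an absolute constant $c>0$ such that, for all large $m$, all $K\ge2$ and all $1\le p<\infty$,*
$$\frac{c\,m^{1/(p(K-1))}}{\ln^6m}\ \le\ \sup\frac{W_K}{W^*}\ \le\ 6\,m^{1/(p(K-1))}.$$
*The supremum is over systems with error norm $\ell_p$ and duration norm $\ell_\infty$. Algorithm 1 attains the upper bound.*

The proof is in Appendix E.

**Remark 1.** Take $p=2$. One broadcast bit leaves the slowdown at $\sqrt m$, and two bits reduce it to $m^{1/6}$, up to logarithms. With $K=\lceil\ln m\rceil+1$, the slowdown is at most $6\sqrt e<10$, whatever the range of delays or the number of network states. Conversely, even a polylogarithmic slowdown requires $K=\Omega(\Lambda)$. A constant slowdown therefore takes $(1+o(1))\log_2\ln m$ bits.

## IV. Network Models for the Lower Bounds

### A. Link Model

We take $h(q)=h_0+q$. An *idle* client has delay $t_0$. A *busy* client has a state $(u,v)$, with $0<u\le q_{\max}$ and $v>0$, and delay
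$$t_0+v\,(1-q/u)_+ .$$
This models a file whose size falls linearly in $q$, on a link that delays only the part exceeding a burst allowance. The round duration is bounded, convex and nonincreasing in $\mathbf h$, as in [1, Assumption 3].

A busy client *compresses* if $q\ge u/2$, in which case its penalty is at least $u/2$. Otherwise it *waits*, and its delay is at least $v/2$.

Its undominated penalty and delay pairs are $(h_0+ux,\ t_0+v(1-x))$ for $x\in[0,1]$. Exchanging $(u,h_0,A)$ with $(v,t_0,B)$ therefore preserves $W^*$ and every $W_K$. We call this *mirroring*.

For each network we will give a reference policy with
$$\mathbb E\|\mathbf q\|_A\le R_0,\qquad \mathbb E\|\mathbf t-t_0\mathbf 1\|_B\le D_0 .$$
We then fix $h_0$ and $t_0$ by $\|h_0\mathbf 1\|_A=2R_0$ and $\|t_0\mathbf 1\|_B=2D_0$. It follows that
$$W^*\le9R_0D_0,\qquad\text{and every policy has } R\ge2R_0,\ D\ge2D_0. \tag{1}$$

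**Remark 2.** We do not claim that these networks satisfy the quasiconvexity assumption of [1]. The lower bounds nevertheless hold, up to a constant, against every fixed point of NAC-FL. Such a fixed point $\boldsymbol\pi$ minimizes $D(\boldsymbol\pi)R(\cdot)+R(\boldsymbol\pi)D(\cdot)$. Put $x=3R_0/R(\boldsymbol\pi)$ and $y=3D_0/D(\boldsymbol\pi)$. Comparison with the reference policy gives $x+y\ge2$, and (1) gives $x,y\le3/2$. Hence $xy\ge3/4$, that is, $W(\boldsymbol\pi)\le12R_0D_0$.

### B. Independent Congestion

Set
$$k=\lfloor\Lambda/10\rfloor,\qquad G=\lfloor m/(8k)\rfloor,\qquad m'=4kG,\qquad \rho=(4k)^{-3},\qquad \theta=4km'\rho^2 .$$
A *block* consists of $G$ cells of $4k$ clients each. Every client is independently in state $(1,1)$ with probability $\rho$, and idle otherwise. The expected number of busy clients that share a cell with another busy client is at most $\theta$.

Theorem 2(a) uses one block, and Theorem 2(b) uses two. The remaining clients are always idle and have cells of their own.

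### C. Correlated Congestion

Set $L=\lceil3\log_2m\rceil$ and $w=\lfloor m/L\rfloor$. For $1\le a<b\le L$, the *signal* $(a,b)$ is the link state $(2^a,2^b)$. In each round, *scene* $z\in[L]$ occurs with probability $2^{-z}$. With the remaining probability, all clients are idle. In scene $z$:

- for each $b>z$, one client receives signal $(z,b)$;
- for each $a<z$, exactly $w$ clients receive signal $(a,z)$;
- all other clients are idle.

These roles are assigned by a uniformly random permutation. A client with signal $(a,b)$ should compress in scene $a$ and wait in scene $b$, but it cannot tell which has occurred.

The full state reveals the scene, since $z$ is the only index common to all signals present. The reference policy uses $q=2^z$ for the clients with signals $(z,b)$, and $q=0$ for all others. With norms $\ell_p$ and $\ell_s$, summing over scenes shows that we may take
$$R_0=L^{1+1/p},\qquad D_0=L\,m^{1/s}. \tag{2}$$

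### D. A Standard Compressor

A polynomial gap also occurs with random sparsification, whose file size is proportional to $1/(1+q)$. Take $h(q)=\sqrt{1+q}$, $q_{\max}\ge m$, and the norms $\ell_2$ and $\ell_\infty$. Let an idle client have delay $1$ and a busy client have delay $1+m/(1+q)$. With probability $1/2$, one uniformly chosen client is busy. With probability $m^{-1/3}/2$, all are busy. Otherwise none is.

A server can give the busy clients penalty $\sqrt m$ in the first case and $m^{1/3}$ in the second. This gives $R\le2\sqrt m$ and $D\le2$.

For a local policy, let $x$ be a median, across clients, of the penalty used when busy. The second case gives $R\ge x\,m^{1/6}/\sqrt8$. The first gives $D\ge1+m/(4x^2)\ge\sqrt m/x$. Therefore $W_1/W^*\ge m^{1/6}/12$.

## V. Local Policies in Practice

The median policy needs one lookup table per client, and the price policy needs one shared number. Neither requires the server to measure the current round. Algorithm 1 does require that measurement, but replaces $m$ individual instructions by one short broadcast.

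The bounds on $R$ and $D$ in Theorem 1 also hold when the links are independent only conditionally on something that all clients know, such as the previous network state. One takes medians under the conditional law, applies the theorem, and averages each bound. Correlation that is explained by shared information therefore does not cause the polynomial losses of Theorem 3.

## VI. Conclusion

For the norms used in [1], the per-round coordination of NAC-FL is worth only a constant factor when links are independent. With correlated links it can be worth nearly $\sqrt m$. For parallel links, about $\log_2\ln m$ broadcast bits recover the centralized time up to a constant.

These results concern the stopping rule of [1], and are not oracle lower bounds for distributed optimization. Our policies are built from a known centralized policy, and we do not analyze learning them online. The logarithmic factor in Theorem 4, and the exact slowdown for a fixed compressor, remain open.

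## Appendix A. Proof of Lemma 1

Let $X^n$ and $Y^n$ be the error norm and the duration of round $n$. Both lie in a fixed interval $[x_-,x_+]\subset(0,\infty)$. Let $S$ be the stopping round, and let bars denote averages over the first $S$ rounds.

Assumption 1 gives $Nx_-<S\le Nx_++1$. The stopping condition holds at $S$ and fails at $S-1$, so
$$(S-1)^2\le NS\bar X<S^2 .$$
Hence $|S-N\bar X|\le2$, and
$$T_N/N=S\bar Y/N=\bar X\bar Y+O(1/N).$$
Part (i) follows from the ergodic theorem and bounded convergence.

For (ii), let $\boldsymbol\pi^n$ be the policy selected in round $n$, extended arbitrarily beyond $S$. Put $R^n=R(\boldsymbol\pi^n)$ and $D^n=D(\boldsymbol\pi^n)$. Since $\mathbf C^n$ is independent of the past and the seed, $X^n-R^n$ and $Y^n-D^n$ are bounded martingale differences. Doob's $L^2$ inequality up to time $Nx_++1$, together with $S>Nx_-$, gives
$$\mathbb E|\bar X-\bar R|+\mathbb E|\bar Y-\bar D|=O(N^{-1/2}).$$
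Finally, Cauchy–Schwarz gives $\bar R\bar D\ge\big(\frac1S\sum_{n\le S}\sqrt{R^nD^n}\big)^2\ge W_K$. ∎

## Appendix B. Proof of Proposition 1 and Theorem 1

We first show that resampling most coordinates of a product space hides a large amount of relative entropy. We then use resampling to make all the events $E_j$ likely, on average, from a typical starting state.

### A. Resampling

Let $\mu=\prod_i\mu_i$ be a product distribution on a finite space, with null values discarded. Fix $0<\delta\le e^{-2}$ and put $\ell=\ln(1/\delta)-1$. For a point $\mathbf x$, let $\mathbf x^\delta$ be obtained by independently keeping each coordinate with probability $\delta$, and otherwise resampling it from $\mu_i$.

**Lemma B.1.** *Let $\mathbf X\sim\nu$ and $\eta=\delta\,\mathrm{KL}(\nu\|\mu)/\ell$. The total variation distance between the law of $\mathbf X^\delta$ and $\mu$ is at most $\eta+\sqrt{\eta/2}$.*

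*Proof.* Let $\phi(u)=u\ln u-u+1$. We claim that, for all $u\ge0$,
$$(u-1/\delta)_+\le\frac{\phi(u)}{\ell},\qquad\big(\min(u,1/\delta)-1\big)^2\le\frac{\phi(u)}{\delta\ell}. \tag{3}$$
The first inequality holds because $\phi\ge0$, and $\phi(u)\ge u\ell$ for $u\ge1/\delta$. For the second, the ratio
$$\frac{\phi(u)}{(u-1)^2}=\int_0^1\frac{1-x}{1+x(u-1)}\,dx$$
decreases in $u$ and is at least $\delta\ell$ at $u=1/\delta$. This covers $u\le1/\delta$. Larger $u$ are covered because $\phi$ increases on $[1,\infty)$.

Let $f_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to $\mu_i$. Put $\tilde f_i=\min(f_i,1/\delta)$. By the chain rule,
$$\mathrm{KL}(\nu\|\mu)=\sum_i\mathbb E\int\phi(f_i)\,d\mu_i .$$
Take uniform variables $U_i\in[0,1]$ and samples $X_i'\sim\mu_i$, independent of each other and of $\mathbf X$. Realize $X_i^\delta$ as $X_i$ if $U_i\le\delta$, and as $X_i'$ otherwise. Define a truncated version by
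$$V_i=\begin{cases}X_i,&U_i\le\delta\tilde f_i(X_i)/f_i(X_i),\\ X_i',&\text{otherwise.}\end{cases}$$
By (3),
$$P(\mathbf V\ne\mathbf X^\delta)\le\delta\sum_i\mathbb E\int(f_i-1/\delta)_+\,d\mu_i\le\eta .$$

Given $(X_k,U_k,X_k')_{k<i}$, the density of $V_i$ is $1+\delta(\tilde f_i-\int\tilde f_i\,d\mu_i)$. Its relative entropy is at most its $\chi^2$ divergence, which by (3) satisfies
$$\delta^2\,\mathrm{Var}_{\mu_i}(\tilde f_i)\le\delta^2\int(\tilde f_i-1)^2d\mu_i\le\frac\delta\ell\int\phi(f_i)\,d\mu_i .$$
The conditioning variables determine $V_1,\dots,V_{i-1}$. Convexity of relative entropy and the chain rule therefore give $\mathrm{KL}(\mathrm{law}(\mathbf V)\|\mu)\le\eta$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Lemma B.2.** *Let $\mu(E)\ge1/2$ and $F=\{\mathbf x:P(\mathbf x^\delta\in E)<1/4\}$. Then $\mu(F)\le\exp(-\ell/(16\delta))$.*

*Proof.* Suppose $\mu(F)>0$. Apply Lemma B.1 to $\nu=\mu(\cdot\mid F)$, for which $\mathrm{KL}(\nu\|\mu)=\ln(1/\mu(F))$. The event $E$ shows that the total variation distance exceeds $1/4$. Since $1/16+\sqrt{1/32}<1/4$, we must have $\eta>1/16$. ∎

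### B. Proposition 1 for Monotone Norms

Take $\delta=1/(32\Lambda)$. Since $\Lambda\ge\sqrt{\ln m}$, we have $\ell\ge\frac12\ln\ln m$, and so $\ell/(16\delta)\ge\ln m$. Define
$$g_j(\mathbf c)=P\big(\mathbf c^\delta\in E_j\mid\text{coordinate }j\text{ is kept}\big).$$
For fixed $c_j$, the section of $E_j$ has probability at least $1/2$ in the product space of the other coordinates. Lemma B.2 gives
$$P\big(g_j(\mathbf C)<1/4\mid C_j\big)\le1/m .$$

Regard $\mathbf Z$ as a function of the state. Keeping coordinate $j$ preserves $Y_j$, so $\mathbb E[Z_j(\mathbf C^\delta)\mid\mathbf C]\ge\delta Y_jg_j(\mathbf C)$. Thus
$$Y_j\le\frac4\delta\,\mathbb E[Z_j(\mathbf C^\delta)\mid\mathbf C]+Y_j\mathbb 1\{g_j(\mathbf C)<1/4\}.$$
The states $\mathbf C^\delta$ and $\mathbf C$ have the same law. Monotonicity, the triangle inequality and Jensen's inequality give
$$\mathbb E\|\mathbf Y\|\le\frac4\delta\,\mathbb E\|\mathbf Z\|+\frac1m\sum_j\|\mathbf e_j\|\,\mathbb EY_j ,$$
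where $\mathbf e_j$ is the $j$th unit vector. Each summand is at most $2\|\mathbf e_j\|\mathbb EZ_j\le2\mathbb E\|\mathbf Z\|$. This gives the constant $128\Lambda+2$. ∎

### C. Proposition 1 for Symmetric Norms

Write $\mathbf x^\downarrow$ for the nonincreasing rearrangement of $\mathbf x$. We use [7, Theorem 5.1]: there is an absolute constant $\kappa_0$ such that
$$\mathbb E\|\mathbf Y\|\le\kappa_0\,\|\mathbb E\mathbf Y^\downarrow\|$$
for every symmetric norm and every random vector with independent nonnegative coordinates.

Fix a level $y\ge0$ and $k\in[m]$. Let $J$ and $J'$ count the coordinates of $\mathbf Y$ and $\mathbf Z$, respectively, that exceed $y$. Put $v=\mathbb EJ$. Then $\mathbb EJ'\ge v/2$. Also $J'\le J$, so independence gives $\mathbb EJ'^2\le v+v^2$.

For $x\ge0$ and $a\in[0,1]$, we have $\min(x,k)\ge ax-a^2x^2/(4k)$. Taking $a=k/(k+v)$ gives
$$\mathbb E\min(J',k)\ge\frac{av}2-\frac{av(1+v)}{4(k+v)}\ge\frac{av}4\ge\frac{\min(v,k)}8\ge\frac{\mathbb E\min(J,k)}8 .$$
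The integral of $\min(J,k)$ over $y$ is the sum of the $k$ largest coordinates of $\mathbf Y$, and likewise for $J'$ and $\mathbf Z$. Hence $\mathbb E\mathbf Y^\downarrow$ is weakly majorized by $8\,\mathbb E\mathbf Z^\downarrow$. Symmetric norms respect weak majorization, so
$$\mathbb E\|\mathbf Y\|\le8\kappa_0\|\mathbb E\mathbf Z^\downarrow\|\le8\kappa_0\,\mathbb E\|\mathbf Z\|.\qquad∎$$

### D. Theorem 1

Apply Proposition 1 with $Y_j=h(\sigma_j(C_j))$ and $E_j=\{\pi_j(\mathbf C)\ge\sigma_j(C_j)\}$. Then $Z_j\le h(\pi_j(\mathbf C))$, which gives the bound on $R$.

Apply it again with $Y_j=t_j(\sigma_j(C_j),C_j)$ and $E_j=\{\pi_j(\mathbf C)\le\sigma_j(C_j)\}$. Then $Z_j\le t_j(\pi_j(\mathbf C),C_j)$, which gives the bound on $D$. ∎

## Appendix C. Proof of Theorem 2

We use the blocks of Section IV-B.

**Lemma C.1.** *Let $m$ be large and $K\le2^{\sqrt m}$. Under any $K$-symbol policy, at least one of the following events in a given block has probability at least $1/4$:*

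1. *some cell has at least $k$ busy clients that wait;*
2. *at least $4k^2\theta$ busy clients compress.*

*The same holds with "wait" and "compress" exchanged.*

*Proof.* Fix a symbol, and let $U$ be the set of clients in the block that would compress if busy on receiving it. We bound the probability that neither event would occur if this symbol were always sent.

Suppose $|U|\ge m'/2$. Since $4k^2\theta=m'\rho/4$, the Chernoff bound shows that event 2 fails with probability at most $\exp(-m'\rho/16)$.

Suppose $|U|<m'/2$. Then at least $G/3$ cells contain at least $k$ clients outside $U$. Event 1 therefore fails with probability at most $\exp(-G\rho^k/3)$.

For large $m$ we have $4k\le\ln m$, so $\rho^k\ge m^{-0.3}$. Both failure probabilities are then at most $\exp(-m^{0.6})$. By a union bound, with probability at least $1/2$ the state is such that every symbol leads to one of the two events. This includes the symbol actually sent, which proves the claim. The argument treats the two actions alike, so it also proves the exchanged version. ∎

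*Proof of (a).* Use one block. In the reference policy, a busy client uses $q=1$ if its cell has another busy client. All other clients use $q=0$. By Jensen's inequality we may take $R_0=\sqrt\theta$, and clearly $D_0=1$.

By Lemma C.1, any $K$-symbol policy has $D\ge k/8$ or $R\ge k\sqrt\theta/4$. With (1), this gives $W_K\ge k\sqrt\theta/4$, whereas $W^*\le9\sqrt\theta$. The slowdown is at least $k/36$. ∎

*Proof of (b).* Use two blocks, counting the always idle clients with the first. Split vectors accordingly as $\mathbf x=(\mathbf x',\mathbf x'')$, and set
$$\|\mathbf x\|_A=\max\{\|\mathbf x'\|_1/\theta,\ \|\mathbf x''\|_{\rm cell}\},\qquad\|\mathbf x\|_B=\max\{\|\mathbf x'\|_{\rm cell},\ \|\mathbf x''\|_1/\theta\}.$$
In the first block, use the reference policy of (a). In the second, a client uses $q=1$ if it is the only busy client in its cell, and $q=0$ otherwise. We may take $R_0=D_0=2$, so $W^*\le36$.

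Consider any $K$-symbol policy. Lemma C.1 for the first block gives $D\ge k/8$ or $R\ge k^2/2$. The exchanged version for the second block gives $R\ge k/8$ or $D\ge k^2/2$. Since $R,D\ge4$ by (1), every combination yields $RD\ge k^2/64$. ∎

## Appendix D. Proof of Theorem 3

We may assume $p<s$. The upper bound argument below treats penalties and delays alike, and the lower bound for $p>s$ follows by mirroring. Put $\gamma=1/p-1/s$.

### A. Upper Bound

**Lemma D.1.** *Fix a client and its state. Let $(\hat h,\hat t)$ be the penalty and delay of any parameter, and let $(h^\lambda,t^\lambda)$ be those of the price policy. Define*
$$x(\lambda)=(h^\lambda-\hat h)_+/\lambda,\qquad y(\lambda)=\lambda\,(t^\lambda-\hat t)_+ .$$
*Over any finite set of distinct powers of two, $\sum x(\lambda)\le2\hat t$ and $\sum y(\lambda)\le2\hat h$.*

*Proof.* Let
$$\chi(\lambda)=\min_q\big\{(h(q)-\hat h)/\lambda+t_j(q,c_j)\big\}.$$
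The price policy attains this minimum, and $\chi(\lambda)\le\hat t$.

Suppose $x(\lambda)>0$. Then $\chi(\lambda)\ge x(\lambda)$. Reusing the same parameter at any price $\lambda'\ge2\lambda$ shows that $\chi(\lambda')\le\chi(\lambda)-x(\lambda)/2$. List the prices with $x(\lambda)>0$ as $\lambda_1<\dots<\lambda_r$. Telescoping gives
$$x(\lambda_r)\le\chi(\lambda_r)\le\hat t-\tfrac12\sum_{i<r}x(\lambda_i),$$
which proves the first inequality. Exchanging penalty with delay, and $\lambda$ with $1/\lambda$, proves the second. ∎

Choose units in which an optimal policy has $R=D=1$, and let $\hat{\mathbf h},\hat{\mathbf t}$ be its random penalty and delay vectors. Put $k=\lceil\gamma\log_2m\rceil$. For $i\in[k]$, let $R_i,D_i$ be the values of $R,D$ under price $2^{-i}$, and let $\mathbf x^i,\mathbf y^i$ collect the clients' quantities from Lemma D.1. Then
$$2^iR_i\le2^i+\mathbb E\|\mathbf x^i\|_p,\qquad2^{-i}D_i\le2^{-i}+\mathbb E\|\mathbf y^i\|_s .$$

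By the lemma, $\sum_i(x_j^i)^p\le(2\hat t_j)^p$ and $\sum_i(y_j^i)^p\le(2\hat h_j)^p$. Hölder's inequality gives
$$\sum_i\|\mathbf x^i\|_p\le2k^{1-1/p}\|\hat{\mathbf t}\|_p\le2k^{1-1/p}m^\gamma\|\hat{\mathbf t}\|_s,$$
$$\sum_i\|\mathbf y^i\|_s\le\sum_i\|\mathbf y^i\|_p\le2k^{1-1/p}\|\hat{\mathbf h}\|_p .$$
Take expectations and use $2^{k+1}\le4m^\gamma$ to obtain
$$\sum_i2^iR_i\le6k^{1-1/p}m^\gamma,\qquad\sum_i2^{-i}D_i\le3k^{1-1/p}.$$
By Cauchy–Schwarz, the product of the left sides is at least $k^2\min_iR_iD_i$. Some price policy therefore has slowdown at most $18\,m^\gamma k^{-2/p}$. ∎

### B. Lower Bound

Use the network of Section IV-C, and fix a local policy. Let $R^{(z)}$ and $D^{(z)}$ be the contributions of scene $z$ to the expectations $R$ and $D$. For a signal $(a,b)$, let $U$ be the set of clients that compress on it.

Suppose $|U|\ge m/2$. In scene $b$, the number $J$ of holders of this signal that lie in $U$ satisfies $J\le w$ and $\mathbb EJ\ge w/2$. Hence $\mathbb EJ^{1/p}\ge w^{1/p}/2$. Each has penalty at least $2^{a-1}$, so
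$$R^{(b)}\ge2^{a-b}w^{1/p}/4 .$$

Suppose $|U|<m/2$. In scene $a$, the single holder waits with probability at least $1/2$, and then has delay at least $2^{b-1}$. So
$$D^{(a)}\ge2^{b-a}/4 .$$

With $g=b-a$, both cases give $2^gw^{-1/p}R^{(b)}+2^{-g}D^{(a)}\ge1/4$. Summing over $a\in[L-g]$ yields
$$2^gw^{-1/p}R+2^{-g}D\ge(L-g)/4,\qquad1\le g<L. \tag{4}$$

Choose the integer $g$ with $16D/L\le2^g<32D/L$. It is positive because $D\ge2L$. If $g\le L/2$, then (4) gives $2^gR\ge w^{1/p}L/16$, and hence
$$RD\ge w^{1/p}L^2/512 .$$
If $g>L/2$, then $D\ge Lm/32$ and $R\ge L$, so the same bound holds. By (1) and (2),
$$\frac{W_1}{W^*}\ge\frac{(w/L)^{1/p}}{4608\,m^{1/s}}=\Omega\!\left(\frac{m^\gamma}{(\ln m)^{2/p}}\right).\qquad∎$$

## Appendix E. Proof of Theorem 4

### A. Upper Bound

Run Algorithm 1 with an optimal policy $\boldsymbol\pi$. Then $\mathbb EZ\le2$. The integer $I$ qualifies in step 3, as the parameter $\pi_j(\mathbf c)$ shows. Since $h(0)>0$, a least qualifying integer $i\le I$ exists. Every delay is at most $\beta^I\le\beta Z$, so $D\le2\beta$.

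If $i=I$, the client's parameter is at most $\pi_j(\mathbf c)$. Otherwise $i\le I-K$, and its penalty is at most
$$\beta^{I-K}\le\beta^{1-K}Z=m^{-1/p}Z .$$
The error norm therefore exceeds that of $\boldsymbol\pi$ by at most $Z$. Hence $R\le3$ and $RD\le6\beta$. ∎

### B. Lower Bound

A broadcast induces a coloring of the scenes. We look for two scenes of the same color that are neither too close nor too far apart.

**Lemma E.1.** *Let $K\ge2$, $g\ge1$ and $L>(K+1)g$ be integers. Every $K$-coloring of $[L]$ has two points $a<b$ of the same color with $g\le b-a\le(K-1)g+1$.*

*Proof.* Suppose not, and let $z\in[g]$. The points $z,z+g,\dots,z+(K-1)g$ use all $K$ colors. Both $z+Kg$ and $z+Kg+1$ are at a forbidden distance from each of $z+g,\dots,z+(K-1)g$. So both have the color of $z$. As $z$ ranges over $[g]$, this shows that $Kg+1,\dots,Kg+g+1$ all have one color. The first and last of them are at distance $g$, a contradiction. ∎

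If $K>\ln m$, then $m^{1/(p(K-1))}\le e^2$, and the lower bound follows from $W_K\ge W^*$. So assume $2\le K\le\ln m$. Use the network of Section IV-C with $s=\infty$. For large $m$ we have $w\ge16K^2$.

Fix a $K$-symbol policy. Color each scene by a symbol whose conditional probability in that scene is at least $1/K$. Suppose that scenes $a<b$ have the same color. Let $U$ be the set of clients that compress on this symbol and the signal $(a,b)$.

*Case 1: $|U|\le m/(2K)$.* In scene $a$, with probability at least $1/(2K)$, the symbol is sent and the holder of $(a,b)$ lies outside $U$. Thus
$$D\ge2^{b-a}/(4K). \tag{5}$$

*Case 2: $|U|>m/(2K)$.* In scene $b$, the number $J$ of holders of $(a,b)$ in $U$ is hypergeometric. Its mean is at least $w/(2K)\ge8K$, and its variance is at most its mean. Chebyshev's inequality gives $P(J<w/(4K))\le1/(2K)$. So with probability at least $1/(2K)$, the symbol is sent and $J\ge w/(4K)$. Thus
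$$R\ge\frac{2^{a-b}}{4K}\Big(\frac w{4K}\Big)^{1/p}. \tag{6}$$

Choose the positive integer $g$ with $4KD<2^g\le8KD$. If $L>(K+1)g$, take the pair supplied by Lemma E.1. Inequality (5) is impossible for this pair, so (6) holds and gives
$$8KR\,(8KD)^{K-1}\ge\big(w/(4K)\big)^{1/p}.$$
Since $8KR\ge1$, it follows that
$$64K^2RD\ge\big(w/(4K)\big)^{1/(p(K-1))}. \tag{7}$$
If instead $L\le(K+1)g$, then
$$8KD\ge2^{L/(K+1)}\ge m^{3/(K+1)}\ge m^{1/(K-1)},$$
and (7) again holds.

Finally, $w\ge m/(2L)$ and $(8KL)^{1/(K-1)}\le16L$. The right side of (7) is therefore at least $m^{1/(p(K-1))}/(16L)$. By (1) and (2), $W^*\le9L^3$. Since $K\le L$, we conclude that
$$\frac{W_K}{W^*}\ge\frac{m^{1/(p(K-1))}}{9216\,L^6}.\qquad∎$$
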